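# A Tight Lower Bound on the Gradient Imbalance Needed to Learn Three or More Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-class normalization counters class imbalance by giving every class a gradient signal of the same size. Francazi, Baity-Jesi and Lucchi proved that it decreases both class losses in binary problems, and stated an extension to more classes. We determine how far this principle can be taken, using softmax regression on separable data with $L$ classes and relative margin $1/\kappa$. For $L\ge3$, fitting every class requires, in the worst case, per-class signals that differ by a factor $\Theta(\kappa\sqrt L)$. More generally, we determine the factor needed to leave fewer than $K$ classes unfitted, up to absolute constants. The lower bound allows adaptive class weights, arbitrary batches and step sizes, momentum, and any loss that is nonincreasing in the margins. It implies that the stated multiclass guarantee is false: per-class normalized gradient descent can even end with zero recall on all classes but one. Avoiding any increase of a class loss has a higher threshold, $\Theta(\kappa L)$.

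## 1. Introduction

When classes have different sizes, gradient descent (GD) tends to learn the large ones first, and its performance on the small ones initially worsens. Francazi et al. (2023) call this the *minority initial drop* (MID), and attribute it to the disparity between the norms of the per-class gradients. Their per-class normalized gradient descent (PCNGD) removes that disparity:

$$
W_{t+1}=W_t+\eta_t\sum_{l=0}^{L-1}u_l(W_t),\qquad u_l=-\frac{\nabla f^{(l)}}{\|\nabla f^{(l)}\|},
$$

where $f^{(l)}$ is the loss of class $l$. For two classes, they prove convergence as long as the two gradients stay away from opposite directions. They also state a multiclass version, and propose to combine normalization with oversampling, rescaling and losses designed for long-tailed data.

With three classes, a single normalized step can hurt one of them. This leaves open whether later steps repair the damage, possibly with the help of momentum, another loss or moderate reweighting. We show that in general they cannot, and we quantify how much disparity has to be restored.

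Our contributions are the following.

- **A lower bound for all balanced methods.** If the cumulative signals of the classes differ by less than a constant times $\kappa\sqrt{L-K}/K$, then on some separable dataset at least $K$ classes are unfitted at every iterate.
- **A matching algorithm.** Giving extra weight to the unfitted classes attains this trade-off. In particular, the worst-case number of classes that PCNGD can fit is $\Theta(1+L^2/\kappa^2)$.
- **Chance-level recall.** For every $L\ge3$, PCNGD can end with macro-averaged recall exactly $1/L$ on separable data. This refutes the multiclass theorem of Francazi et al.
- **The cost of avoiding the MID.** Decreasing all class losses from every starting point takes a further factor $\sqrt L$.

The table gives the worst-case ratio needed between the largest and smallest class signals, for $\kappa\ge9\sqrt L$.

| Goal | $L=2$ | $L\ge3$ |
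|---|---|---|
| Fit every class | $1$ | $\Theta(\kappa\sqrt L)$ |
| Leave fewer than $K\le L-2$ classes unfitted | – | $\Theta(1+\kappa\sqrt{L-K}/K)$ |
| Decrease every class loss, from any point | $1$ | $\Theta(\kappa L)$ |

## 2. Related work

Moving along the bisector of two class gradients goes back to Anand et al. (1993). The closest work to ours is Francazi et al. (2023). Their multiclass proof notes that monotonicity requires a stronger angle condition, but their convergence statement does not assume it. Bachoc et al. (2025) and Lezane et al. (2026) study how long optimizers of the aggregate loss favor the majority. Those results concern delays, whereas our obstruction is permanent.

Gradient norms are also balanced in multi-task learning (Chen et al., 2018). It is known there that a rule can be conflict-free for two objectives and not for three (Quinton and Rey, 2024). This is a property of one step of a given rule. We bound entire trajectories, for all choices of weights. Our upper bound for the MID uses the bargaining direction of Navon et al. (2022).

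Clipping gradients before averaging them can bias the update (Chen et al., 2020). On separable data, where GD drives the loss to zero (Soudry et al., 2018), Li et al. (2026) show that mini-batch sign descent can fail, and that full batches or sufficient momentum restore convergence. Our lower bound survives both remedies. Our matching algorithm is analyzed with the perceptron argument of Novikoff (1962), together with an inequality specific to the softmax that yields the factor $\sqrt L$.

## 3. Structure of the article

Sec. 4 defines balanced methods and states the lower and upper bounds. Sec. 5 treats PCNGD and the MID. App. A collects properties of the per-class gradients, Apps. B–E contain the proofs, and App. F lists limitations.

## 4. Convergence Limits of Balanced Updates

### 4.1 Setting

The dataset is $(\xi_i,y_i)_{i=1}^n$, with $\xi_i\in\mathbb R^d$ and nonempty classes $C_l=\{i:y_i=l\}$. The model is a matrix $W\in\mathbb R^{L\times d}$ with rows $w_l$. We use the Frobenius norm and inner product. Let

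$$
P_i=\operatorname{softmax}(W\xi_i),\qquad f^{(l)}(W)=-\frac1n\sum_{i\in C_l}\log P_{il}.
$$

For $k\ne y_i$, put $z_{ik}=(e_{y_i}-e_k)\xi_i^\top$. Then $\langle z_{ik},W\rangle$ is the margin of example $i$ against class $k$. The margin of class $l$ is

$$
\Gamma_l(W)=\min_{i\in C_l,\ k\ne l}\langle z_{ik},W\rangle .
$$

Class $l$ is *fitted* if $\Gamma_l>0$. Note that $nf^{(l)}\ge-\Gamma_l$.

Let $R=\max\|z_{ik}\|=\sqrt2\max\|\xi_i\|$, and let $\gamma=\max_{\|W\|\le1}\min_l\Gamma_l(W)$, attained at $\bar W$. We write $\mathcal D(L,\kappa)$ for the datasets with $L$ classes, $\gamma>0$ and $R/\gamma\le\kappa$. Every separable dataset has $R/\gamma\ge\sqrt{L-1}$ (App. A). The assumption $\kappa\ge9\sqrt L$ therefore excludes only a constant-factor range.

**Balanced runs.** A *signal* of class $l$ is any matrix

$$
U=\sum_{i\in C_l}\sum_{k\ne l}r_{ik}z_{ik},\qquad r_{ik}\ge0 .
$$

A *run* is a sequence $W_{t+1}=W_t+\sum_lU_{l,t}$, where $U_{l,t}$ is a signal of class $l$. Put

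$$
S_{l,T}=\sum_{t<T}\|U_{l,t}\|,\qquad S_T=\min_lS_{l,T}.
$$

The run is *$\Lambda$-balanced at time $T$* if $\max_lS_{l,T}\le\Lambda S_T$. Only cumulative sizes are constrained, and the signals may be chosen with full knowledge of the data.

The negative gradient of any loss that is nonincreasing in the margins, computed on any batch from one class, is a signal. This includes the focal loss (Lin et al., 2017) and losses with class-dependent margins (Cao et al., 2019). Thus PCNGD and its stochastic and oversampled versions are $1$-balanced. The rescaled version of Francazi et al. is $\Lambda$-balanced whenever its factors are positive and within a ratio $\Lambda$.

Momentum and weight decay shrink $W_0$ and multiply past steps by nonnegative coefficients that do not depend on the class. Hence, if each step is $\Lambda$-balanced, each resulting iterate is again the endpoint of a $\Lambda$-balanced run.

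**Two classes.** For $L_2$-smooth losses whose gradients form an angle $\alpha_t$, the proof of Theorem 4.2 of Francazi et al. gives

$$
f^{(l)}(W_{t+1})\le f^{(l)}(W_t)-\eta(1+\cos\alpha_t)\|\nabla f^{(l)}(W_t)\|+2L_2\eta^2 .
$$

In our setting $1+\cos\alpha_t\ge2/\kappa^2$, and an unfitted class has gradient norm at least $\gamma/(2n)$ (App. A). For small $\eta$, the total loss therefore drops by a fixed amount at each step until both classes are fitted. So $\Lambda=1$ suffices for every $\kappa$.

### 4.2 Three or more classes require unbalanced signals

> **Theorem 4.1.** Let $L\ge3$, $1\le K\le L-2$, $\kappa\ge9\sqrt L$ and
> $$1\le\Lambda\le\frac{\kappa\sqrt{L-K}}{512\,K}.$$
> There are a dataset in $\mathcal D(L,\kappa)$ and $\epsilon>0$ with the following property. Whenever a run is $\Lambda$-balanced at time $T$, at least $K$ classes satisfy
> $$\Gamma_l(W_T)\le2\|W_0\|-\frac{\epsilon S_T}{6}.$$
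> This remains true if the examples are given arbitrary positive multiplicities.

From $W_0=0$, no iterate fits more than $L-K$ classes. From any starting point, the training loss grows at least linearly in $S_T$.

*Proof sketch.* The dataset has easy and hard classes. Each easy class occupies its own direction, and balance forces it to keep growing its weight there. A small component of that direction appears in the inputs of the hard classes. Their signals are dominated by other components, so they can oppose this growth only slowly. Those other components cancel in a weighted sum of the margins of any two hard classes. As a result, at most one hard class can be fitted. ∎

The full proof is in App. B. The obstruction does not rely on the absence of a bias term.

> **Theorem 4.2 (Informal).** For $K\le L/3$, Theorem 4.1 also holds for models with a trained bias, with different constants.

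### 4.3 A matching algorithm

Consider the following modification of PCNGD. As long as at least $K$ classes are unfitted, choose $K$ of them and multiply their normalized gradients by $\Lambda$. Every step is $\Lambda$-balanced.

> **Theorem 4.3 (Informal).** Let $1\le K\le L$ and $\Lambda\ge\max\{1,\,4\kappa\sqrt{L-K}/K\}$. On every dataset in $\mathcal D(L,\kappa)$, for every starting point and constant step size, this algorithm reaches an iterate with fewer than $K$ unfitted classes. From $W_0=0$, with a suitable step size, it takes at most $48\kappa^2$ steps.

The formal version in App. C allows any target margin, so the losses of the fitted classes can be made arbitrarily small. The thresholds in Theorems 4.1 and 4.3 differ by an absolute constant.

## 5. Consequences for Per-Class Normalization

### 5.1 PCNGD can end at chance level

For $\Lambda=1$, the algorithm of Sec. 4.3 is PCNGD. Take $L-K=\lfloor L^2/(64\kappa^2)\rfloor$. Since $\kappa^2\ge L-1$, we have $K\ge L/2\ge4\kappa\sqrt{L-K}$. Theorem 4.3 then shows that some iterate fits at least

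$$
1+\big\lfloor L^2/(64\kappa^2)\big\rfloor
$$

classes. Conversely, take $L-K=\max\{2,\lceil(512L/\kappa)^2\rceil\}$ in Theorem 4.1. From $W_0=0$, no iterate then fits more than $O(1+L^2/\kappa^2)$ classes. When these parameters fall outside the range of that theorem, the trivial bound $L$ already has this order.

At the extreme, PCNGD misclassifies every example outside one class.

> **Theorem 5.1.** For every $L\ge3$ there is a separable dataset on which PCNGD, started at $W_0=0$, behaves as follows.
>
> (a) For all positive step sizes, all $t$ and all $l\ne0$, we have $\|\nabla f^{(l)}(W_t)\|\ge\gamma/(2n)$.
>
> (b) If the step sizes are bounded and $\sum_t\eta_t=\infty$, then for all large $t$, class $0$ has recall $1$ and every other class has recall $0$.

For $L=3$ the dataset has five distinct inputs. The limiting macro-averaged recall $1/L$ is the smallest possible with a constant step size, since Theorem 4.3 with $K=L$ shows that some class is fitted infinitely often.

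The multiclass PCNGD theorem of Francazi et al. (2023, App. E) concerns Lipschitz, smooth losses and steps proportional to $T^{-1/2}$. It asserts that

$$
\min_{t<T}\|\nabla f^{(l)}(W_t)\|=O\big(1/(\omega\sqrt T)\big),
$$

where $\omega$ is the minimum over the run of $1+\cos\angle(u_l,\sum_{k\ne l}u_k)$. Our losses are Lipschitz and smooth, and $\omega\ge2\gamma^2/R^2$ by App. A. Part (a) therefore contradicts that statement. Their binary PCNGD theorem is unaffected.

### 5.2 Avoiding the MID costs more than learning

> **Theorem 5.2.** Let $L\ge3$ and $\kappa\ge9\sqrt L$.
>
> (a) For every dataset in $\mathcal D(L,\kappa)$ and every $W$, there are weights $\lambda_l\in[1,\kappa L]$ such that $\sum_l\lambda_lu_l(W)$ is a strict descent direction for every class loss.
>
> (b) For some dataset in $\mathcal D(L,\kappa)$ and some $W$, every step $\eta\sum_l\lambda_lu_l(W)$ with $\eta>0$ and $\lambda_l\in[1,\kappa L/108]$ strictly increases some class loss.

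## 6. Discussion

For two classes, the disparity between per-class gradients can be removed entirely. For three or more, some of it is necessary. GD fits our hard datasets, so by Theorem 4.1 it must treat their classes very unequally. This is true even when all classes have the same size, because the obstruction comes from differences in difficulty.

Normalization removes the effect of class size, but it also removes the decay of the gradient of a class that has already been learned. Theorem 4.3 shows that lowering the relative weight of such classes is enough to restore learning, and Theorem 4.1 shows how far it must be lowered. Whether the same thresholds hold when the features are learned remains open.

## References

- R. Anand, K. Mehrotra, C. Mohan, S. Ranka. An improved algorithm for neural network classification of imbalanced training sets. *IEEE Trans. Neural Networks*, 1993.
- F. Bachoc, J. Bolte, R. Boustany, J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. 2025.
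- K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*, 2019.
- X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*, 2020.
- Z. Chen, V. Badrinarayanan, C.-Y. Lee, A. Rabinovich. GradNorm: gradient normalization for adaptive loss balancing in deep multitask networks. *ICML*, 2018.
- E. Francazi, M. Baity-Jesi, A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. *ICML*, 2023. arXiv:2207.00391.
- C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421, 2026.
- J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- T.-Y. Lin, P. Goyal, R. Girshick, K. He, P. Dollár. Focal loss for dense object detection. *ICCV*, 2017.
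- A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, E. Fetaya. Multi-task learning as a bargaining game. *ICML*, 2022.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

# Appendix

## A. Properties of the per-class gradients

Write

$$
G_l=-n\nabla f^{(l)}=\sum_{i\in C_l}\sum_{k\ne l}P_{ik}z_{ik},\qquad Z_l=\sum_{i\in C_l}\sum_{k\ne l}P_{ik}.
$$

**Lemma A.1.** On a separable dataset, the following hold at every $W$.

(a) $\gamma Z_l\le\|G_l\|\le RZ_l$ and $\langle u_l,\bar W\rangle\ge\gamma/R$.

(b) If $\theta\ge0$ and $\Gamma_l(W)\le\theta$, then $\|G_l\|\ge\gamma e^{-\theta}/2$ and $\langle u_l,W\rangle\le(\theta+\log(2nL))/\gamma$.

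(c) For every set $F$ of classes, $\sum_{l\in F}\langle u_l,W\rangle\le2\sqrt{|F|}\,\|W\|$.

*Proof.* (a) We have $\gamma Z_l\le\langle G_l,\bar W\rangle\le\|G_l\|\le RZ_l$. In particular, $u_l$ is well defined.

(b) An example with a margin at most $\theta$ has $P_{il}\le1/(1+e^{-\theta})$. Hence $Z_l\ge e^{-\theta}/2$, and (a) gives the first claim. Next, $\langle z_{ik},W\rangle=\log(P_{il}/P_{ik})\le\log(1/P_{ik})$. By Jensen's inequality,

$$
\frac{\langle G_l,W\rangle}{Z_l}\le\sum_{i,k}\frac{P_{ik}}{Z_l}\log\frac1{P_{ik}}\le\log\frac{nL}{Z_l}\le\theta+\log(2nL).
$$

The second claim follows from $\|G_l\|\ge\gamma Z_l$.

(c) Let $w_{-l}$ be the mean of the rows other than $w_l$, and let $\hat w$ be the mean of all rows. The probabilities $P_{ik}$ are ordered like the logits $\langle w_k,\xi_i\rangle$. Chebyshev's sum inequality therefore gives

$$
\sum_{k\ne l}P_{ik}\langle w_k,\xi_i\rangle\ge(1-P_{il})\langle w_{-l},\xi_i\rangle .
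$$

It follows that

$$
\langle G_l,W\rangle\le\Big\langle w_l-w_{-l},\ \sum_{i\in C_l}(1-P_{il})\xi_i\Big\rangle .
$$

The last sum is row $l$ of $G_l$, so its norm is at most $\|G_l\|$. Thus

$$
\langle u_l,W\rangle\le\|w_l-w_{-l}\|=\tfrac L{L-1}\|w_l-\hat w\|.
$$

Apply Cauchy–Schwarz and $\sum_l\|w_l-\hat w\|^2\le\|W\|^2$. ∎

**Angles.** Let $v$ be the unit vector along $\sum_{k\ne l}u_k$. By (a), both $u_l$ and $v$ have inner product at least $\gamma/R$ with $\bar W$. Hence $1+\langle u_l,v\rangle=\frac12\|u_l+v\|^2\ge2\gamma^2/R^2$.

**Range of $\kappa$.** Any two rows of $\bar W$ are at distance at least $\sqrt2\gamma/R$. The squared distances over all $\binom L2$ pairs sum to at most $L\|\bar W\|^2=L$. Hence $R/\gamma\ge\sqrt{L-1}$.

## B. Lower bounds for balanced runs

We call $\sum r_{ik}$ the *mass* of the signal $\sum r_{ik}z_{ik}$. The total mass of a class is the sum of the masses of its signals before time $T$. We abbreviate $S=S_T$.

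### B.1 Proof of Theorem 4.1

**The dataset.** Split the classes into a set $H$ of $M=K+1$ hard classes and a set $E$ of $p=L-K-1$ easy classes. Set

$$
\epsilon=\min\Big\{1,\frac p{20M\Lambda}\Big\},\qquad\tau=\sqrt{\frac\epsilon{20\Lambda}} .
$$

Take orthonormal vectors $a_j$ for $j\in E$, $b_l$ and $c_l$ for $l\in H$, and $o$. The easy class $j$ has the single input $a_j$. The hard class $l$ has the inputs

$$
A_{lmj}=b_l-b_m+\epsilon a_j+\tau c_l,\qquad B_{lm}=b_m-b_l+o,\qquad m\in H\setminus\{l\},\ j\in E .
$$

Multiplicities play no role in what follows.

**Its margin.** Take $w_j=a_j$ for $j\in E$ and $w_l=-b_l+(3/\tau)c_l$ for $l\in H$. The nonzero logits are:

- on $a_j$, the value $1$ for class $j$;
- on $A_{lmj}$, the values $2,1,\epsilon$ for classes $l,m,j$;
- on $B_{lm}$, the values $1,-1$ for classes $l,m$.

All margins are at least $1$, and $R^2\le8$. Hence $(R/\gamma)^2\le8(L+9M/\tau^2)$.

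If $\epsilon=1$, then $M/\tau^2=20M\Lambda\le p\le\kappa^2/81$. Otherwise, $M\le2K$ and $p\ge(L-K)/2$ give

$$
\frac M{\tau^2}=\frac{400M^2\Lambda^2}p\le\frac{3200K^2\Lambda^2}{L-K}\le\frac{3200\kappa^2}{512^2}\le\frac{\kappa^2}{81}.
$$

In both cases $(R/\gamma)^2\le80\kappa^2/81$, so the dataset is in $\mathcal D(L,\kappa)$.

**Balance controls the masses.** A signal of an easy class has norm at most $\sqrt2$ times its mass. Each easy class thus has total mass at least $S/\sqrt2$.

Every input of the hard class $l$ has inner product $1$ with $b_l+2o$. The mass of a signal $U$ of that class is therefore the inner product of row $l$ of $U$ with $b_l+2o$, which is at most $\sqrt5\|U\|$. Each hard class thus has total mass at most $\sqrt5\Lambda S$.

**A functional that must decrease.** For $l\in H$, define the linear functional

$$
\phi_l(W)=\frac1p\sum_{j\in E}\langle w_l-w_j,\ \epsilon a_j+\tau c_l\rangle .
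$$

On $z=(e_y-e_k)\xi^\top$ it equals

$$
\frac1p\sum_{j\in E}\langle e_l-e_j,e_y-e_k\rangle\,\langle\epsilon a_j+\tau c_l,\xi\rangle .
$$

If $y$ is easy, only $j=y$ contributes, and $\phi_l(z)\le-\epsilon/p$. If $y$ is hard, then $\phi_l(z)\le2\epsilon^2/p+2\tau^2\mathbf 1\{y=l\}$. Summing over all signals,

$$
\phi_l(W_T-W_0)\le-\frac{\epsilon S}{\sqrt2}+2\sqrt5\Lambda S\Big(\frac{M\epsilon^2}p+\tau^2\Big)\le-\Big(\frac1{\sqrt2}-\frac1{\sqrt5}\Big)\epsilon S\le-\frac{\epsilon S}4. \tag{1}
$$

Also $\phi_l(W_0)\le2\|W_0\|$, because $\epsilon,\tau\le1$.

**Two hard classes cannot both be fitted.** For distinct $l,m\in H$ and every $W$,

$$
\begin{aligned}
\phi_l(W)+\phi_m(W)={}&\frac1p\sum_{j\in E}\Big(\langle w_l-w_j,A_{lmj}\rangle+\langle w_m-w_j,A_{mlj}\rangle\Big)\\
&+\frac12\langle w_l-w_m,B_{lm}\rangle+\frac12\langle w_m-w_l,B_{ml}\rangle .
\end{aligned}
$$

Indeed, the $b$-components on the first line contribute $\langle w_l-w_m,b_l-b_m\rangle$, and the second line equals the negative of this.

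The right side is a nonnegative combination of margins of classes $l$ and $m$, with total weight $3$. By (1),

$$
3\min\{\Gamma_l(W_T),\Gamma_m(W_T)\}\le4\|W_0\|-\epsilon S/2 .
$$

This holds for every pair of hard classes. So at least $M-1=K$ of them satisfy the claimed bound. ∎

### B.2 Models with a bias

**Theorem B.1 (Formal version of Theorem 4.2).** There is an absolute constant $C$ such that the following holds. Let $1\le K\le L/3$, $\kappa\ge C\sqrt L$ and $1\le\Lambda\le\kappa\sqrt L/(CK)$. There are a dataset in $\mathcal D(L,\kappa)$ whose inputs all have last coordinate $1$, and constants $C_1,C_2>0$ depending on it, such that every run that is $\Lambda$-balanced at time $T$ has at least $K$ classes with

$$
\Gamma_l(W_T)\le C_1\|W_0\|-C_2S_T .
$$

*Proof.* Let $o$ be the last coordinate vector. Split the classes into $K$ blocks, each of size at least $\lfloor L/K\rfloor$. A block consists of two classes, labeled $+$ and $-$, and $p$ easy classes, where $p\ge\lfloor L/K\rfloor-2\ge L/(4K)$.

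Give each block its own orthonormal vectors $a_j,b_j,c$, with $j$ ranging over its easy classes. These are orthogonal to $o$ and to the vectors of the other blocks. Set $\epsilon=\min\{1,p/(104\Lambda)\}$ and $\tau^2=\epsilon/(104\Lambda)$. The easy class $j$ has the input $a_j+o$. The class $\pm$ has the inputs

$$
A_j^\pm=2a_j\pm b_j+o,\qquad B_j^\pm=\pm(\tau c-\epsilon b_j)+o .
$$

*Margin.* The rows $w_j=a_j$ and $w_\pm=\pm(3\sum_jb_j+4c/\tau)$ make all margins at least $1$. Their squared norms sum to $19p+32/\tau^2$ within a block, and $1/\tau^2\le\max\{p,104^2\Lambda^2/p\}$. Since $R^2\le12$, summing over the blocks gives

$$
(R/\gamma)^2=O(L+\Lambda^2K^2/L).
$$

This is at most $\kappa^2$ when $C$ is large enough.

*Masses.* For any signal of class $l$, the last entry of row $l$ equals the mass. So every class has total mass at most $\Lambda S$. Easy classes have $\|z_{ik}\|=2$, so each has total mass at least $S/2$.

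*A functional that must increase.* Fix a block and define

$$
F_a=\frac1p\sum_j\Big\langle w_j-\frac{w_++w_-}2,a_j\Big\rangle,\qquad F_b=\frac1{2p}\sum_j\langle w_+-w_-,b_j\rangle,\qquad F_c=\frac12\langle w_+-w_-,c\rangle .
$$

Let $F=F_a+6F_b-7\tau F_c/\epsilon$. We evaluate it on each $z_{ik}$, according to the input $\xi_i$.

- For an input of another block, $F=0$.
- For an easy input, $F=F_a\ge1/p$.
- For $A_j^\pm$, we have $F_a\ge-3/p$, $F_b\ge1/(2p)$ and $F_c=0$. So $F\ge0$.
- For $B_j^\pm$, we have $F_a=0$, $F_b\ge-\epsilon/p$ and $F_c\le\tau$. So $F\ge-13/(104\Lambda)=-1/(8\Lambda)$.

Therefore $F(W_T)\ge F(W_0)+S/2-S/4$.

*Margins.* Let $\Gamma$ be the smallest class margin in the block. Add the margin of $A_j^\pm$ against $j$ to the margin of $a_j+o$ against $\pm$, and average over $j$ and both signs. This gives $F_b-F_a\ge2\Gamma$. Averaging the margins of $B_j^\pm$ against $\mp$ gives $2(\tau F_c-\epsilon F_b)\ge\Gamma$. Hence

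$$
F=-(F_b-F_a)-\frac7\epsilon(\tau F_c-\epsilon F_b)\le-\Big(2+\frac7{2\epsilon}\Big)\Gamma .
$$

Combining the two bounds on $F(W_T)$ gives one class with the claimed margin in each of the $K$ blocks. ∎

## C. Convergence of the matching algorithm

**Theorem C.1 (Formal version of Theorem 4.3).** Take a dataset in $\mathcal D(L,\kappa)$, $1\le K\le L$, $\Lambda\ge\max\{1,4\kappa\sqrt{L-K}/K\}$, $\theta\ge0$ and $\eta>0$. While at least $K$ classes have $\Gamma_l(W_t)\le\theta$, choose a set $I_t$ of $K$ such classes and set

$$
W_{t+1}=W_t+\eta D_t,\qquad D_t=\frac{\Lambda\sum_{l\in I_t}u_l+\sum_{l\notin I_t}u_l}{K\Lambda+L-K}.
$$

With $\beta=(\theta+\log(2nL))/\gamma$, the number of steps is at most

$$
\max\Big\{\frac{8\kappa\|W_0\|}\eta,\ 16\kappa^2\Big(1+\frac{2\beta}\eta\Big)\Big\}.
$$

At termination, more than $L-K$ classes have margin above $\theta$, and hence loss at most $Le^{-\theta}$.

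*Proof.* The matrix $D_t$ is a convex combination of the $u_l$. So $\|D_t\|\le1$, and $\langle D_t,\bar W\rangle\ge1/\kappa$ by Lemma A.1(a). After $t$ steps,

$$
\|W_t\|\ge\eta t/\kappa-\|W_0\|. \tag{2}
$$

Apply Lemma A.1(b) to the classes in $I_t$ and Lemma A.1(c) to the others:

$$
\langle D_t,W_t\rangle\le\beta+\frac{2\sqrt{L-K}}{K\Lambda}\|W_t\|\le\beta+\frac{\|W_t\|}{2\kappa}.
$$

With $Q=2\eta\beta+\eta^2$, this yields $\|W_{t+1}\|^2\le(\|W_t\|+\eta/(2\kappa))^2+Q$. For $x\ge0$ we have $(x+\sqrt{Qt})^2+Q\le(x+\sqrt{Q(t+1)})^2$. By induction,

$$
\|W_t\|\le\|W_0\|+\frac{\eta t}{2\kappa}+\sqrt{Qt}. \tag{3}
$$

Together, (2) and (3) give $\eta t/(2\kappa)\le\max\{4\|W_0\|,2\sqrt{Qt}\}$. Solving for $t$ proves the bound. ∎

Taking $W_0=0$ and $\eta\ge\beta$ gives the bound $48\kappa^2$ of Theorem 4.3.

## D. Chance-level recall of PCNGD

*Proof of Theorem 5.1.* Use the dataset of App. B.1 with $\Lambda=1$, $E=\{0\}$ and $M=L-1$. Write $A_{lm}=A_{lm0}$. Include each $A_{lm}$ twice and each $B_{lm}$ once. Here $S_t=\sum_{s<t}\eta_s$.

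Permuting the hard labels together with the vectors $b_l$ and $c_l$ is an isometry that preserves the dataset and fixes $W_0=0$. Every iterate is therefore invariant under these permutations.

**Part (a).** By symmetry, all hard classes have the same margin. By App. B.1, this margin is at most $0$. Lemma A.1(b) with $\theta=0$ gives $\|G_l\|\ge\gamma/2$, as claimed.

**Part (b).** We reduce the dynamics to the scalar $\delta_t=\langle w_l,b_l-b_m\rangle$, which is the same for all distinct $l,m\in H$. Symmetry also gives $\langle w_k,b_l-b_m\rangle=0$ for $k\notin\{l,m\}$.

*Logits on $A_{lm}$.* By (1),

$$
\langle w_l-w_0,A_{lm}\rangle=\delta_t+\phi_l(W_t)\le\delta_t-\epsilon S_t/4. \tag{4}
$$

Only inputs of class $l$ involve $c_l$, so

$$
\langle w_l,c_l\rangle\ge0\ge\langle w_k,c_l\rangle\qquad(k\ne l). \tag{5}
$$

All hard rows have the same $a_0$-component. Hence $\langle w_l-w_m,A_{lm}\rangle\ge2\delta_t$.

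*Logits on $B_{lm}$.* Every signal adds a nonpositive $o$-component to row $0$, and the rows of $W_t$ sum to zero. So the common $o$-component of the hard rows is at least that of row $0$. After subtracting it, the logits on $B_{lm}$ are $-\delta_t$ for $l$, $\delta_t$ for $m$, and at most $0$ for all other classes.

*The recursion.* All rows are orthogonal to $\sum_lb_l$, so $\delta_t=\frac1{M-1}\sum_{l\in H}\langle w_l,b_l\rangle$. Let $P^A$ and $P^B$ be the softmax outputs on $A_{lm}$ and $B_{lm}$. Let $N_t$ be the common value of $\|G_l\|$ for $l\in H$. Applying this expression for $\delta_t$ to the update gives

$$
\delta_{t+1}-\delta_t=\frac{\eta_tM}{N_t}\psi_t,
$$

where

$$
\psi_t=2(1-P^A_l+P^A_m)-(1-P^B_l+P^B_m)=(1+P^B_l-P^B_m)-2(P^A_l-P^A_m).
$$

We have $\gamma/2\le N_t\le nR$ and $|\psi_t|\le4$. Since the step sizes are bounded, $|\delta_{t+1}-\delta_t|\le J$ for some constant $J$.

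*The inputs $A_{lm}$ are eventually misclassified.* If $\delta_t\ge0$, then $P_l^A\ge P_m^A$, and so

$$
\psi_t\le2(1-P_m^B)\le2Le^{-\delta_t}.
$$

Hence there is a constant $\delta^*\ge0$ such that $\delta_{t+1}-\delta_t\le\epsilon\eta_t/8$ whenever $\delta_t\ge\delta^*$. By induction, $\delta_t\le\delta^*+J+\epsilon S_t/8$. The margin in (4) thus tends to $-\infty$, and $P_l^A\to0$.

*The inputs $B_{lm}$ are eventually misclassified.* We always have $\psi_t\ge2P_l^B-2P_l^A$. If $\delta_t\le J+1$, then $P_l^B\ge e^{-2(J+1)}/L$. So for all large $t$, whenever $\delta_t\le J+1$, the increment is at least a fixed positive multiple of $\eta_t$. Since $\sum_t\eta_t=\infty$, the sequence exceeds $J+1$ at some such time. From then on it cannot fall below $1$, so class $m$ beats class $l$ on $B_{lm}$.

*Class $0$ is fitted.* For $t\ge1$, (1) gives $\phi_l(W_t)<0$. With (5), this implies $\langle w_l-w_0,a_0\rangle<0$ for every $l\in H$. ∎

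Replicating a whole class does not change PCNGD. The example can therefore be given any rational class proportions, including equal ones.

## E. The threshold for avoiding the MID

*Proof of Theorem 5.2.* (a) Following Navon et al. (2022), let $D$ maximize $\sum_l\log\langle u_l,D\rangle$ over the unit ball. The objective is finite at $\bar W$, so a maximizer exists. It has norm $1$ and positive inner product with every $u_l$. The Lagrange condition reads

$$
\sum_l\lambda_lu_l=L\,D,\qquad\lambda_l=\frac1{\langle u_l,D\rangle}\ge1,
$$

where the multiplier $L$ is found by pairing with $D$. Pairing with $\bar W$ and using Lemma A.1(a) gives $\sum_l\lambda_l\le\kappa L$.

(b) Label two classes $+$ and $-$, and index the other $L-2$ classes by $j$. Take orthonormal vectors $o,b,c,a_j$ and $\epsilon=3/\kappa$. Each class has one input:

$$
\xi_\pm=o\pm\epsilon(b+c),\qquad\xi_j=a_j+b .
$$

The rows $w_\pm=\pm c/\epsilon$ and $w_j=a_j$ make all margins at least $1$, and $R=2$. So $(R/\gamma)^2\le8/\epsilon^2+4L\le\kappa^2$.

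Now take $W$ with rows $w_+=s(o+b)$, $w_-=so$ and $w_j=0$. For $s>0$, the largest wrong logit is attained only by class $-$ on $\xi_+$, and only by class $+$ on every other input. As $s\to\infty$, the normalized gradients therefore tend to

$$
u_\pm^\infty=\pm\frac{(e_+-e_-)\xi_\pm^\top}{\sqrt2\,\|\xi_\pm\|},\qquad u_j^\infty=\frac{(e_j-e_+)\xi_j^\top}2 .
$$

The sum $u_+^\infty+u_-^\infty$ is a positive multiple of $V=(e_+-e_-)(b+c)^\top$. Moreover, $0<\langle V,u_\pm^\infty\rangle<3\epsilon$ and $\langle V,u_j^\infty\rangle=-1/2$. For weights in $[1,\Lambda]$ with $\Lambda=\kappa L/108$,

$$
\Big\langle V,\sum_l\lambda_lu_l^\infty\Big\rangle<6\epsilon\Lambda-\frac{L-2}2=\frac L6-\frac{L-2}2\le0 .
$$

The set of admissible weights is compact. So for one sufficiently large $s$, we have $\langle u_++u_-,\sum_l\lambda_lu_l\rangle<0$ for all of them. The loss of class $+$ or of class $-$ then has a positive derivative along the step. By convexity, that loss increases for every $\eta>0$. ∎

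## F. Limitations

- The results are worst-case statements for linear models, including a last layer trained on fixed features. They do not contradict the empirical gains reported by Francazi et al.
- Coordinatewise preconditioning, as in Adam, and label smoothing need not produce signals in our sense. The lower bounds do not cover them.
- The thresholds are tight only up to absolute constants. With a bias, we prove the lower bound only for $K\le L/3$.
- Theorem 4.3 provides a good iterate and a stopping rule. It does not assert that later iterates remain good.
- Theorems 4.1–4.3 hold for every initialization. Theorem 5.1 starts at zero, and Theorem 5.2(b) uses a specially chosen starting point.
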